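# Think Global or Act Local: Nearly Tight Worst-Case Bounds for Finding Local Maxima of Low-Order Categorical Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust-region methods for categorical black-box optimisation rest on the premise that a local maximum is much cheaper to obtain than an accurate global model. We determine its worst-case cost up to logarithmic factors. Let the objective be a sum of terms that each involve at most $k$ of $d$ variables. Let $D$ be the number of possible one-variable changes, and let the starting value be within $\Delta$ of the optimum. Fix $1\le r<k$, and suppose that $d$ and $\Delta/\epsilon$ exceed a fixed power of $\log D$. Then finding a point that no change of at most $r$ variables improves by more than $\epsilon$ takes
$$\tilde\Theta\big(\min\{D^r\Delta/\epsilon,\ D^k\}\big)$$
noiseless evaluations. The two terms are the costs of plain hill-climbing and of interpolating the whole objective, so no combination of surrogates, trust regions and restarts does substantially better in the worst case. The lower bound holds for randomised algorithms with arbitrary linear measurements, on objectives with a single local maximum. In particular, an exact local maximum of a Boolean quadratic costs $\tilde\Omega(d^2)$ evaluations, although $d+1$ suffice to verify one.

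## 1 Introduction

Many successful methods for high-dimensional Bayesian optimisation (BO) confine their search to a trust region and restart when progress stops (Eriksson et al., 2019). CASMOPOLITAN (Wan et al., 2021) carries this idea to categorical and mixed spaces by using Hamming balls. Its analysis assumes that the surrogate is accurate on small trust regions, treats a restart as a procedure that delivers a local maximum, and measures regret per restart.

This leaves open what a restart costs in evaluations, which are the resource that BO is meant to save. For arbitrary functions the cost is exponential (Aldous, 1983). Surrogate models, however, are used because the objective is believed to have structure. On categorical spaces the standard structure is low interaction order. It covers weighted Max-$k$-SAT, Ising models, polynomial surrogates (Baptista and Poloczek, 2018; Dadkhahi et al., 2020) and additive models with small overlapping groups (Rolland et al., 2018).

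There are two elementary strategies for such an objective. One scans the trust region, moves and repeats, ignoring the structure. The other interpolates the whole function, ignoring locality. One would expect a good method to beat both, because a single evaluation combines many coefficients and successive trust regions depend on the same coefficients. We show that in the worst case it cannot, beyond logarithmic factors. Our contributions are as follows.

- **A nearly tight rate.** For fixed order $k$ and radius $r<k$, the better of the two strategies is minimax optimal for noiseless evaluations, up to logarithmic factors. The number of categories is arbitrary, provided that $d$ and $\Delta/\epsilon$ are at least polylogarithmic in the number $D$ of one-variable changes.
- **Hardness without multimodality.** The hard objectives have one local maximum for radius $r$, and polynomially bounded coefficients. Even closing half of the initial gap requires the full budget, up to logarithmic factors.
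- **Extensions.** For fixed $k\ge2$, an exact local maximum costs $\tilde\Omega(d^k)$ evaluations for weighted Max-$k$-SAT and for multilinear degree-$k$ polynomials on mixed or continuous domains. On Boolean domains it also costs $\tilde\Omega(d^k)$ bits of communication.

## 2 Related work

**Local BO.** Wu et al. (2023) and Fan et al. (2024) prove convergence rates for local BO on continuous domains. For smooth optimisation, Carmon et al. (2020) show that gradient descent is optimal for finding stationary points in terms of the initial gap. We use the same normalisation in a discrete setting.

**Query complexity of local search.** Aldous (1983) introduced the hidden-path lower bound, which Aaronson (2006) and Zhang (2009) sharpened. Babichenko et al. (2019) proved a two-party version. These results allow arbitrary functions. Aldous also showed that sampling followed by climbing finds a local optimum with $O(\sqrt{N\delta})$ queries on any graph with $N$ vertices and degree $\delta$. Storing a hard landscape entry by entry in $D^k$ coefficients therefore cannot give our bound. In the other direction, Komargodski et al. (2019) show that total search problems need only polynomially many queries when the black box has a short description.

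**Low-order objectives.** Local optimisation of bounded-order objectives is PLS-complete (Krentel, 1990), even for quadratics (Schäffer and Yannakakis, 1991). This concerns running time and gives no lower bound on evaluations. Learning a degree-$k$ Boolean polynomial uniformly takes $\Theta(d^k)$ noiseless evaluations (van Doornmalen et al., 2026). An exact global maximum cut takes $\Omega(d^2)$ deterministic cut queries (Plevrakis et al., 2024). We know of no comparable bound for local maxima.

**Techniques that we borrow.** Alternating between two copies of a circuit is the method of the PLS-completeness proofs above. Compressing an instance by taking parities resembles hardness condensation (Razborov, 2016). We use query-to-communication lifting (Göös et al., 2017; Chattopadhyay et al., 2021) as a black box. The Gaussian change of measure is of the kind used in adaptive sensing (Arias-Castro et al., 2013).

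## 3 The Cost of a Local Maximum in Categorical and Mixed Search Spaces

**Problem statement.** Let $\mathcal H=\{0,\dots,n-1\}^d$ with $n\ge2$, and put
$$D=d(n-1),\qquad L=\lceil\log_2D\rceil .$$
The trust region $\mathrm{TR}_r(h)$ consists of the points that differ from $h$ in at most $r$ variables. We call $h$ an *$(r,\epsilon)$-local maximum* of $f$ if $f\le f(h)+\epsilon$ on $\mathrm{TR}_r(h)$. An *exact local maximum* is a $(1,0)$-local maximum.

An objective has *order $k$* if it is a sum of functions of at most $k$ variables each. Such objectives have a basis of *monomials* $\prod_{i\in I}\mathbb 1[h_i=c_i]$ with $|I|\le k$ and all $c_i\ne0$. Let $\mathcal F_k(\Delta)$ be the set of order-$k$ objectives with $\max f-f(0)\le\Delta$.

Algorithms are measurable, adaptive, randomised and computationally unrestricted. Let $T^*$ be the least budget of noiseless evaluations with which an algorithm finds an $(r,\epsilon)$-local maximum of every $f\in\mathcal F_k(\Delta)$ with probability at least $1/2$. A tilde hides powers of $L$ that depend on $k$.

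### 3.1 Categorical Search Space

The upper bound comes from the following procedure.

> **Algorithm 1: Climb or interpolate.**
> 1. If $D^r\Delta/\epsilon\le D^k$, start at $h=0$. Evaluate $f$ on $\mathrm{TR}_r(h)$ and move to its best point, for as long as the gain exceeds $\epsilon$.
> 2. Otherwise, evaluate $f$ on $\mathrm{TR}_k(0)$, interpolate, and return a global maximiser.

The hard objectives have four components, which App. B specifies in full.

**A secret-shared list.** The coefficients store a linked list. Each record is the XOR of $\Theta(L)$ cells at secret locations. Whoever knows these locations can read the record cheaply. Without them, reading a small constant fraction of a table is unlikely to reveal any record. This defeats the sampling shortcut.

**Inner-product encoding.** An evaluation can combine many cells. We therefore store each bit as the inner product of two vectors, so that a lifting theorem reduces evaluations to individual reads.

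**Hints.** Each pointer in the list is masked by a one-time pad. Each piece of the pad is the position of a slightly raised coefficient among $\tilde\Theta(D^r)$ Gaussian ones. One move of radius $r$ uses this coefficient, but locating it takes $\tilde\Omega(D^r)$ evaluations.

**A landscape that follows the list.** Quadratic terms ensure that improving moves read a record, unmask its pointer and advance. They create no other local maxima. Each record consumes $\tilde O(\epsilon)$ of the gap, and there is room for the hints of $\tilde\Theta(D^{k-r})$ records. These two limits give the two terms of the rate.

### 3.2 Extension to Mixed Search Spaces

With continuous inputs, one exact evaluation can reveal every coefficient of an integer polynomial. We prevent this with a small Gaussian perturbation, and prove the lower bound for *linear measurements*. In this model the algorithm chooses any linear functional on order-$k$ objectives and receives its exact value at $f$. Examples include an evaluation, an average over a trust region, and a partial derivative of the multilinear extension at any point.

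On $\{0,1\}^{d_h}\times[0,1]^{d_x}$, a *local maximum* is a point that is improved neither by flipping one binary variable nor by any sufficiently small change of the continuous variables.

### 3.3 Theoretical Analysis

We first state the rate (Theorem 3.1) and the stronger lower bound behind it (Theorem 3.2). We then turn to exact local maxima (Corollary 3.3) and to communication (Theorem 3.4). All proofs are in App. C.

**Theorem 3.1.** *For every $k\ge2$ there is a constant $C$ with the following property. Let $1\le r<k$, $D\ge C$, $d\ge L^C$, $\epsilon>0$ and $\Delta/\epsilon\ge L^C$. Put $\Phi=\min\{D^r\Delta/\epsilon,\ D^k\}$. Then*
$$\Phi/L^C\le T^*\le4\Phi .$$

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, there is a family $\mathcal G\subset\mathcal F_k(\Delta)$ such that:*

1. *Every $f\in\mathcal G$ has exactly one $(r,\epsilon)$-local maximum. Its values are distinct, and its monomial coefficients are at most $\epsilon D^C$ in absolute value.*
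2. *For every algorithm making at most $\Phi/L^C$ linear measurements, there is an $f\in\mathcal G$ on which, with probability greater than $1/2$, the output $\hat h$ satisfies*
$$f(\hat h)<\tfrac12\big(f(0)+\max f\big).$$

**Corollary 3.3.** *Fix $k\ge2$, and let $D\ge C$ and $d\ge L^C$. Each of the following tasks needs at least $D^k/L^C$ linear measurements for worst-case success probability $1/2$:*

1. *finding an exact local maximum of an order-$k$ objective on $\mathcal H$;*
2. *for $n=2$, finding an exact local maximum of a weighted MaxSAT objective with positive weights and at most $k$ literals per clause;*
3. *for $D=d=d_h+d_x$, finding a point at $\ell_\infty$-distance less than $1/2$ from a local maximum of a multilinear polynomial of degree at most $k$ on $\{0,1\}^{d_h}\times[0,1]^{d_x}$.*

*This remains true if the local maximum is promised to be unique. In each case $2D^k$ evaluations determine the whole objective.*

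**Theorem 3.4.** *Fix $k\ge2$. Let two parties hold order-$k$ objectives on $\{0,1\}^d$ with integer coefficients bounded by a sufficiently large fixed power of $d$. Finding an exact local maximum of their sum with probability $2/3$ requires $\tilde\Omega(d^k)$ bits of communication. Hence an algorithm that finds one in $p$ passes over a stream of the terms needs $\tilde\Omega(d^k/p)$ bits of memory.*

**Discussion.** Theorem 3.2 quantifies what is lost by measuring regret per restart. On $\mathcal G$, any restart that ends at an $(r,\epsilon)$-local maximum has zero regret, yet it can cost $\tilde\Omega(\Phi)$ evaluations. Suppose even that the surrogate reveals a whole trust region of radius $r$ at unit cost, an idealised form of Assumption 3.2 of Wan et al. (2021). Such a region has at most $2D^r$ points, so $\tilde\Omega(\min\{\Delta/\epsilon,D^{k-r}\})$ regions are still needed, however their centres are chosen.

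The results have limitations. They are worst-case and asymptotic, and the power of $L$ is large, so they do not contradict the empirical success of trust regions. They show that low order and unimodality alone cannot explain it. The parameter $\Delta$ bounds the gap above the starting value, and the hard objectives can fall far below that value. The lower bounds also apply with independent observation noise, but the matching upper bound is noiseless. Finally, Corollary 3.3(3) concerns local maxima and says nothing about stationary points.

## 4 Conclusion and Future Work

For objectives of fixed order, and in the parameter range of Theorem 3.1, the worst-case cost of a local maximum is that of climbing or of interpolating, whichever is smaller, up to logarithmic factors. It remains open whether these factors can be removed, what the rate is under observation noise, and which further assumptions let a global surrogate provably accelerate local search.

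# Appendix

Throughout, $D$ is sufficiently large and implicit constants depend only on $k$.

## A Primer on Lifting and Gaussian Measurements

A search problem assigns a set of acceptable outputs to each $z\in\{0,1\}^Z$. In its *lifted* version, Alice holds $x_1,\dots,x_Z\in\mathbb F_2^b$ and Bob holds $y_1,\dots,y_Z\in\mathbb F_2^b$. They must solve the problem for $z_i=\langle x_i,y_i\rangle$. We use the main theorem of Chattopadhyay et al. (2021), specialised to the inner product.

**Theorem A.1 (Lifting).** *There is an absolute constant $c\ge1$ such that the following holds for large $Z$ and $b=\lceil c\log_2Z\rceil$. Suppose that a public-coin protocol with $B$ bits of communication solves the lifted version of a search problem with error at most $1/3$ on every input. Then a randomised decision tree of depth $O(B/b+1)$ solves the original problem with error at most $2/5$ on every input.*

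**Fact A.2.** *Let $G\sim N(\theta,\varsigma^2I)$ be measured along adaptively chosen vectors $v_1,v_2,\dots$. Let $q_1,q_2,\dots$ be their Gram–Schmidt vectors, with $q_s=0$ if $v_s$ lies in the span of its predecessors. The answers can be computed from the numbers $\langle q_s,G\rangle$, and conversely. Given the past, $\langle q_s,G\rangle\sim N(\langle q_s,\theta\rangle,\varsigma^2\|q_s\|^2)$.*

This follows by induction: given the past, the component of $G-\theta$ orthogonal to the measured directions is still an isotropic Gaussian.

## B Construction Details

### B.1 The list

Let $m=2^\mu$ be the largest power of two not exceeding $D/L^5$. A *digit* is a string of $\mu$ bits, which we identify with an element of $[m]=\{0,\dots,m-1\}$. Put
$$M=m^k,\qquad w=2krL,\qquad A=wk\mu,\qquad U=wk/r .$$

There are $w$ tables, each with $M$ cells indexed by $[m]^k$. An *address* $a\in\{0,1\}^A$ names one cell of each table. Its *record* $V(a)$ is the XOR of the contents of these $w$ cells. A record has three fields: a checksum of $2A$ bits, a stamp of $k-r$ digits, and a pointer of $A$ bits.

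Fix a length $\ell<m^{k-r}$, so that $\ell\le M/4$. We draw the list as follows.

- Set $a_1=0$. Independently in each table, give $a_2,\dots,a_\ell$ uniformly random distinct non-zero cells. Set $a_{\ell+1}=a_\ell$.
- Draw independent uniform *pads* $\kappa_1,\dots,\kappa_\ell\in\{0,1\}^A$, and set $\kappa_0=0$. Cut each pad into $U$ pieces $\kappa_{t,u}\in[m]^r$.
- Fill the tables uniformly at random, subject to
$$V(a_t)=(0,\ t,\ a_{t+1}\oplus\kappa_t),\qquad t=1,\dots,\ell .\tag{1}$$

Let $z\in\{0,1\}^Z$ list all table bits, so that $D\le Z\le D^{O(1)}$. We call $z$ *clean* if exactly $\ell$ addresses have zero checksum. A clean $z$ determines all the $a_t$ and $\kappa_t$.

Let $\mathrm{st}(a)$ and $\mathrm{pt}(a)$ be the stamp and pointer of $V(a)$ if its checksum is zero. Otherwise let both be zero. For clean $z$ and every address $a$,
$$\mathrm{pt}(a)\oplus\kappa_{\mathrm{st}(a)}=a_{\mathrm{st}(a)+1}.\tag{2}$$

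Take $b=\Theta(L)$ from Theorem A.1. Independently for each bit $z_i$, draw a uniform pair of non-zero vectors $\mathbf x_i,\mathbf y_i\in\mathbb F_2^{b+2}$ with inner product $z_i$. We regard $\mathbf x$ and $\mathbf y$ as $O(L^4)$ Boolean *arrays* on $[m]^k$. There is one array for each table, position within a cell, vector coordinate and party.

### B.2 Registers

A *free bit* is the indicator $\mathbb 1[h_i=1]$ of a variable reserved for it. A *register* $v$ with $p$ values occupies $\lceil p/(n-1)\rceil$ variables. Each value $\alpha$ is assigned its own pair of a variable and a non-zero category, and $[v{:}\alpha]$ is the indicator of that pair. The register *holds* $\alpha$ if $[v{:}\alpha]=1$. It is *empty* if it holds no value, and it *clashes* if it holds more than one. Put
$$\mathrm{on}_v=\sum_\alpha[v{:}\alpha],\qquad E_0=\sum_v\sum_{\alpha<\alpha'}[v{:}\alpha][v{:}\alpha'].$$
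Let $\mathrm{junk}(h)$ count the variables that take an unassigned non-zero category.

A value may carry *tests*. A test states either that a free bit has a given value, or that another register $v'$ holds a value in a given set $\mathcal B$. Its failure is represented by an affine form, which in the second case is $1-\sum_{\beta\in\mathcal B}[v'{:}\beta]$. Define the quadratic
$$\mathrm{err}_v=\sum_\alpha[v{:}\alpha]\cdot(\text{sum of the failure forms of the tests of }\alpha).$$
When nothing clashes, $\mathrm{err}_v$ counts the failed tests of the value held by $v$.

**Slots.** There are two slots, $\sigma\in\{0,1\}$. Slot $\sigma$ has $A$ free bits, which form an address $a^\sigma$, and a circuit of registers that computes $\mathrm{st}(a^\sigma)$ and $\mathrm{pt}(a^\sigma)$.

For each array $B$, the slot has $k-1$ *selectors* $v_1,\dots,v_{k-1}$ at depth 1 and one *lookup* $v$ at depth 2. Let $c\in[m]^k$ be the cell that $a^\sigma$ names in the table of $B$.

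- Selector $v_i$ has values $\alpha\in[m]$. It tests, bit by bit, that $\alpha=c_i$.
- The lookup has values $(\alpha,\beta)\in[m]\times\{0,1\}$ and *output* $\beta$. It tests that $\alpha=c_k$ and that each of its selectors is non-empty.

To the error of the lookup we add the order-$k$ *table term*
$$\sum_{\alpha\in[m]^k}\ \sum_{\beta\ne B(\alpha)}[v_1{:}\alpha_1]\cdots[v_{k-1}{:}\alpha_{k-1}]\,[v{:}(\alpha_k,\beta)].\tag{3}$$

A *gate* has $p\le\mu$ input registers of smaller depth. Its values are the strings $\alpha\in\{0,1\}^p$. For each $i$ it tests that input $i$ holds a value with output $\alpha_i$. Its own output is a fixed Boolean function of $\alpha$.

Each bit of a record is a parity of $O(L^2)$ products of two lookups, and checking the checksum is a conjunction of $O(L^2)$ bits. Since $\mu\ge L/2$, gates compute all bits of $\mathrm{st}$ and $\mathrm{pt}$ in constant depth. For each digit of $\mathrm{st}$ we add a *stamp register*, which is a gate whose inputs are the $\mu$ bits of that digit.

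A slot thus has $S=O(L^4)$ registers and depth $H=O(1)$. For $1\le j\le H$, let $E_j$ be the sum of $\mathrm{err}_v$ over the registers of depth $j$ in both slots. Let $N^\sigma$ be the sum of $\mathrm{on}_v$ over slot $\sigma$. Let $\mathrm{val}^\sigma$ be the number spelt by its stamp registers, with an empty register read as the digit zero. Both are linear in the indicators.

**Control.** A free bit $\tau$ names the *active* slot, and the other slot is *idle*. There are four kinds of control register.

- A *copy* for each stamp digit has values $(\sigma,\alpha)$. It tests that $\tau=\sigma$ and that the corresponding stamp register of slot $\sigma$ holds $\alpha$.
- For each $u\le U$, *hint unit* $u$ consists of $r$ registers with values in $[m]$ and no tests. Together, the units have room for one pad.
- A *target* for each $i\le A$ has values $(\sigma,\beta,\beta')$. It tests that $\tau=\sigma$, that the gate for bit $i$ of $\mathrm{pt}$ in slot $\sigma$ has output $\beta$, and that the hint register responsible for pad bit $i$ holds a digit in which that bit is $\beta'$. We say that this value *requests* $(\sigma,\beta\oplus\beta')$.
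- One *eraser* $e$ has values $(\sigma,i,\gamma)$. It tests that target $i$ requests $(\sigma,\gamma)$ and that $a^{1-\sigma}_i\ne\gamma$.

There are $O(L^4)$ registers and free bits, and each register has at most $2m$ values. They occupy $O(L^4)(2m/(n-1)+1)\le d$ variables.

### B.3 The objective

Let $X_t$ be the product of $k-r$ linear forms indicating that the digits held by the copies spell $t$. Let $Y_{u,j}$ be the product of $r$ indicators saying that hint unit $u$ holds $j\in[m]^r$. For $0\le t\le\ell$, put
$$\Gamma_{t,u,j}=(r+1)\,\mathbb 1[j=\kappa_{t,u}]+\xi_{t,u,j},$$
where the $\xi_{t,u,j}$ are independent $N(0,L^{-2})$. Define the quadratic
$$\mathrm{mis}=\sum_{i,\sigma,\beta,\beta'}[\text{target }i{:}(\sigma,\beta,\beta')]\ \mathbb 1[a_i^{1-\sigma}\ne\beta\oplus\beta'],$$
and the five rewards
$$\begin{aligned}
F_4&=\sum_\sigma\mathbb 1[\tau=\sigma]\,(N^\sigma+2\,\mathrm{val}^\sigma+\sigma),\\
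F_3&=\sum_{\text{copies }v}(\mathrm{on}_v-2\,\mathrm{err}_v),\\
F_2&=\sum_u\Big(\sum_{t,j}\Gamma_{t,u,j}X_tY_{u,j}-\sum_{v\in\text{unit }u}\mathrm{on}_v\Big),\\
F_1&=\sum_{\text{targets }v}(\mathrm{on}_v-2\,\mathrm{err}_v),\\
F_0&=N^0+N^1-5S\,\mathrm{mis}+\sum_{\sigma,i,\gamma}[e{:}(\sigma,i,\gamma)]\,(3S-2N^{1-\sigma})-4S\,\mathrm{err}_e .
\end{aligned}$$
Set
$$f^\circ=-\mathrm{junk}-\sum_{j=0}^H\Lambda^{H+1-j}E_j+\sum_{j=0}^4\lambda^jF_j .\tag{4}$$

The integers $\lambda,\Lambda\ge16$ do not depend on the random choices. We choose them so that the following hold whenever $\|\xi\|_\infty\le1/2$:

- at every point without clashes, $|F_0|,\dots,|F_3|\le\lambda/16$;
- at every point, each $|E_j|$ and $|\sum_j\lambda^jF_j|$ is at most $\Lambda/8$.

We can take $\lambda=O(L^6)$ and $\Lambda=D^{O(1)}$, independently of $\ell$. Write $W=\lambda^4$.

Finally, let $f=f^\circ+\zeta$, where the monomial coefficients of the order-$k$ objective $\zeta$ are independent $N(0,D^{-2k-2})$. Then $f$ has order $k$, and
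$$f=f_{\rm pub}+(f_{\mathbf x}+f_{\mathbf y}+\zeta)+\lambda^2\sum_{t,u,j}\Gamma_{t,u,j}X_tY_{u,j}.\tag{5}$$
Here $f_{\rm pub}$ is deterministic, and $f_{\mathbf x}$ and $f_{\mathbf y}$ collect the weighted table terms of the two parties. All three have integer coefficients of size $D^{O(1)}$.

## C Proofs and Further Theoretical Analysis

### C.1 Lemma C.1

Put $K=m^r/(100\cdot2^r)$. A *guess* consists of an address $\hat a$ and a set $J$ of at most $K$ pairs $(u,j)$. It *passes $t$* if $\hat a\in\{a_{t+1},\dots,a_\ell\}$, or if $(u,\kappa_{t,u})\in J$ for some $u$.

**Lemma C.1.** *(a) The string $z$ is clean with probability at least $1-2^{-A}$.*

*(b) Fix $1\le t<\ell$ and fix all pads except $\kappa_t$. A randomised decision tree that reads at most $M/4$ bits of $z$ outputs a guess that passes $t$ with probability at most $0.02$.*

**Proof.** (a) The constraints (1) involve disjoint sets of cells, each with one cell per table. So for any other address $a$, the functional $V(a)$ is linearly independent of them, and its value is uniform. A union bound over addresses gives failure probability at most $2^A2^{-2A}$.

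(b) We may assume that the tree is deterministic. The masked pointer $c=a_{t+1}\oplus\kappa_t$ is uniform and independent of the addresses. Consider an ideal experiment in which (1) is imposed only on records $1,\dots,t$. Call a run *complete* if it touches all $w$ cells of some $a_{t'}$ with $t'>t$.

Condition on the addresses and on $c$. Any $w-1$ cells of a record are independent and uniform. Hence every incomplete run has the same probability in the real and ideal experiments, and so does the event that the run is complete. The real success probability is therefore at most the ideal success probability plus the ideal probability of a complete run.

In the ideal experiment, condition on $a_1,\dots,a_t$, on $c$ and on $z$. This fixes the run and the guess. Each later address still has independent cells, each uniform on $M-t\ge3M/4$ possibilities. Thus the run is complete with probability at most $\ell3^{-w}$, and $\hat a$ is a later address with probability at most $\ell(4/(3M))^w$.

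Any $r$ specified digits of $\kappa_t=a_{t+1}\oplus c$ take given values with probability at most $(4/3)^rm^{-r}$. So $J$ contains a correct pair with probability at most $K(4/3)^rm^{-r}\le0.01$. The other two terms tend to zero, since $\ell\le2^{kL}$ and $w\ge2kL$. $\square$

### C.2 Lemma C.2

**Lemma C.2.** *Suppose that $z$ is clean, $\|\xi\|_\infty\le1/2$ and $\ell\ge S+5$. Then there is a point $h^*$, with active address $a_\ell$, such that:*

*(a) every $h\ne h^*$ has some $h'\in\mathrm{TR}_r(h)$ with $f^\circ(h')\ge f^\circ(h)+1$;*

*(b) $f^\circ(0)=0$ and $\max f^\circ\le3W\ell-1$;*

*(c) if the active address of $h$ has $\mathrm{st}(a^\tau)\le\ell/4$, then $f^\circ(h)\le\frac12\max f^\circ-1$.*

**Proof.** Let $h$ admit no move of radius $r$ with gain at least 1. We show that this determines $h$. Since a global maximiser is such a point, (a) follows.

*Step 1: $h$ is legal.* Resetting a junk variable to 0 gains exactly 1, so there is none. Filling or emptying a register that does not clash therefore changes one variable.

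Call a point *legal* if $E_0=\dots=E_H=0$. Suppose that $h$ is not legal, and let $j$ be least with $E_j\ne0$. Then $E_j\ge1$, because $E_0$ is a non-negative integer, and so is every $\mathrm{err}_v$ when $E_0=0$. If $j=0$, remove one value from a clashing register. Otherwise, empty a register of depth $j$ with positive error.

This lowers $E_j$ by at least 1 and leaves the earlier $E_i$ at zero. The terms of (4) after $E_j$ total at most $\Lambda^{H+1-j}/4$ in absolute value at every point. The move therefore gains at least $\Lambda^{H+1-j}/2$, a contradiction. The same estimate shows that $f^\circ<0$ at every illegal point.

At a legal point, induction on depth shows that every non-empty slot register has non-empty inputs and holds its correct value for the slot's address. For lookups this uses (3). Hence the following moves preserve legality:

- filling a shallowest empty register of a slot with its correct value;
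- emptying a deepest non-empty register of a slot;
- flipping an address bit of a slot whose registers are all empty;
- flipping $\tau$, or filling or emptying control registers.

We use only these moves from now on. By the choice of $\lambda$:

$(\ast)$ If such a move raises some $F_j$ with $j\ge1$ by at least $1/2$, and leaves every $F_i$ with $i>j$ unchanged, then it gains at least $\lambda^j/2-\lambda^j/4\ge1$.

*Step 2: the active slot is full.* Otherwise, filling one of its registers raises $F_4$ by at least 1, contrary to $(\ast)$. Put $t=\mathrm{st}(a^\tau)$.

*Step 3: the copies spell $t$.* Each copy now has exactly one value that passes its tests. Removing any other value raises $F_3$ by at least 1, as does filling an empty copy correctly. Neither move changes $F_4$. By $(\ast)$, all copies are correct.

*Step 4: the hint units spell $\kappa_t$.* The summand of unit $u$ in $F_2$ is 0 if the unit is empty and at least $1/2$ if it holds $\kappa_{t,u}$. In every other case it is at most $-1/2$. Emptying a unit, or filling an empty one, changes at most $r$ variables and leaves $F_3$ and $F_4$ unchanged. By $(\ast)$, all units are correct.

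*Step 5: the targets are correct.* The argument of Step 3 applies to $F_1$. By (2), target $i$ requests $(\tau,\gamma_i)$, where $\gamma_i$ is bit $i$ of $a_{t+1}$.

All copies and targets now refer to the active slot. Moves in the idle slot or in the eraser therefore change only $F_0$.

*Step 6: the eraser is empty.* If it holds a value that fails a test, emptying it gains at least $4S-3S\ge1$. Suppose that it holds a value that passes its tests. This value is $(\tau,i,\gamma_i)$ for some $i$ with $a_i^{1-\tau}\ne\gamma_i$. If $N^{1-\tau}>0$, emptying a deepest non-empty idle register gains $2-1=1$. If $N^{1-\tau}=0$, flipping $a_i^{1-\tau}$ gains $5S-4S\ge1$.

*Step 7: the idle slot is full and has address $a_{t+1}$.* If $a_i^{1-\tau}\ne\gamma_i$ for some $i$, filling the eraser with $(\tau,i,\gamma_i)$ gains $3S-2N^{1-\tau}\ge S$. If an idle register is empty, filling a shallowest one gains 1.

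*Step 8: $t=\ell$ and $\tau=1$.* Flipping $\tau$ changes $F_4$ by
$$2\big(\min\{t+1,\ell\}-t\big)+1-2\tau .$$
This is at least 1 unless $t=\ell$ and $\tau=1$. By $(\ast)$, both equalities hold. Both addresses then equal $a_\ell$, and every register is determined. This proves (a).

At legal points, $|\sum_{j\le3}\lambda^jF_j|\le W/8$. Hence $\max f^\circ=f^\circ(h^*)$ is within $W/8$ of $W(S+2\ell+1)$. All terms of (4) vanish at 0, so (b) follows.

For (c), illegal points have negative value. At a legal point $\mathrm{val}^\tau\le\mathrm{st}(a^\tau)\le\ell/4$. Since $\ell\ge S+5$,
$$f^\circ(h)\le W(S+\ell/2+2)\le\tfrac12W(S+2\ell)-\tfrac12W\le\tfrac12\max f^\circ-1.\qquad\square$$

### C.3 Proof of Theorem 3.2

Choose
$$\ell=\min\big\{\lfloor\Delta/(6W\epsilon)\rfloor,\ m^{k-r}-1\big\}.$$
For large $C$ we have $\ell\ge S+5$. Also $\ell m^r\ge\Phi/L^{O(1)}$, with an exponent that does not depend on $C$.

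Call a realisation *good* if $z$ is clean, $\|\xi\|_\infty\le1/2$, the absolute coefficients of $\zeta$ sum to at most $1/8$, and $f$ takes distinct values. The first three conditions hold with probability $1-o(1)$, by Lemma C.1(a), a Gaussian tail bound and Markov's inequality. The last holds almost surely.

Let $\mathcal G$ consist of the objectives $2\epsilon f$ for good realisations. By Lemma C.2, every point other than $h^*$ can be improved by at least $3\epsilon/2$ within radius $r$, and the gap is at most $6\epsilon W\ell\le\Delta$. The coefficient bound follows from (5). This proves part 1. We now drop the factor $2\epsilon$.

Suppose that part 2 fails for some algorithm. Run it seven times, evaluate the outputs and return the best. The new algorithm closes half of the gap with probability at least $0.99$ on every good realisation. Put
$$\eta=\big(50(r+1)UL\big)^{-2}.$$
For large $C$, its number of measurements satisfies
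$$T\le\eta K\lfloor\ell/4\rfloor/100 .\tag{6}$$
We extend the algorithm so that it makes exactly $T$ measurements on every sequence of answers.

Let $P$ be the joint law of the random objective and the run, and let $\hat a$ be the active address of the output. Lemma C.2(c) gives
$$P\big(z\text{ is clean and }\mathrm{st}(\hat a)>\ell/4\big)\ge0.98 .\tag{7}$$

**Step 1: some record's hints are barely measured.** By (5), the $s$-th answer depends on $\Gamma$ through $\langle v_s,\Gamma\rangle$, where $v_s$ is determined by the chosen functional. Let $\Pi_s$ be the orthogonal projection onto the span of $v_1,\dots,v_s$. With $\mathbf e_{t,u,j}$ denoting the coordinate vectors, put
$$J_t(s)=\{(u,j):\|\Pi_s\mathbf e_{t,u,j}\|^2>\eta\}.$$
These sets increase with $s$, and $J_t(s)$ is known before the $s$-th answer arrives. Since $\operatorname{tr}\Pi_T\le T$, we have $\sum_t|J_t(T)|\le T/\eta$. By (6) and Markov's inequality, there is a $t$ with $1\le t\le\ell/4$ such that
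$$P(|J_t(T)|>K)\le0.01 .\tag{8}$$
Fix this $t$. Let the *guess of the run* be $(\hat a,J)$, where $J$ is the last of the sets $J_t(0),\dots,J_t(T)$ with at most $K$ elements.

**Step 2: these hints can be removed.** Let $P_t$ be the law obtained by subtracting
$$\theta_t=(r+1)\sum_u\mathbf e_{t,u,\kappa_{t,u}}$$
from $\Gamma$. Let $\nu$ be the first $s$ for which $J_t(s)$ contains some pair $(u,\kappa_{t,u})$, with $\nu=\infty$ if there is none. Stop the run after the $\nu$-th functional is chosen and before it is answered. For $s<\nu$, the triangle inequality gives $\|\Pi_s\theta_t\|\le(r+1)U\sqrt\eta$.

Condition on the algorithm's seed and on all random choices other than $\xi$. By Fact A.2 and the chain rule, the Kullback–Leibler divergence between the stopped runs under $P$ and $P_t$ is
$$\frac{L^2}2\,\mathbb E\sum_{s<\nu,\ s\le T}\langle q_s,\theta_t\rangle^2\le\frac{L^2(r+1)^2U^2\eta}2=\frac1{5000}.$$
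By Pinsker's inequality, their total variation distance is at most $0.01$.

Let $\mathcal E$ be the event that $z$ is clean and one of the following holds:

- $\nu\le T$ and $|J_t(\nu)|\le K$;
- $\nu=\infty$ and $\mathrm{st}(\hat a)>t$.

This event is determined by the conditioned variables and the stopped run. By (7) and (8), $P(\mathcal E)\ge0.97$, so $P_t(\mathcal E)\ge0.96$. On $\mathcal E$, the guess of the full run passes $t$.

By averaging, we can fix all pads other than $\kappa_t$ so that
$$P_t(z\text{ is clean and the guess passes }t)\ge0.96 .\tag{9}$$
Under this conditional law, $\Gamma$ has a fixed mean and is independent of $(z,\mathbf x,\mathbf y,\zeta)$.

**Step 3: the run gives a short protocol.** Let Alice and Bob hold any lifted input for $z$. Alice extends each $x_i$ to $(x_i,1,0)$, and Bob extends each $y_i$ to $(y_i,0,1)$. They multiply these by $R_i$ and $R_i^{-\top}$ respectively, where the $R_i$ are independent public uniform invertible matrices.

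This action is transitive on pairs $(x,y)$ of non-zero vectors with a given inner product. Indeed, if the product is 1, a basis consisting of $x$ and a basis of $y^\perp$ puts the pair in a standard form. If it is 0, extend $x$ to a basis of $y^\perp$ and add one vector outside $y^\perp$. The parties thus obtain $(\mathbf x,\mathbf y)$ with the correct law given $z$.

They draw $\Gamma$ and the algorithm's seed from public coins. To answer a measurement, it remains to measure the coefficient vector of $f_{\mathbf x}+f_{\mathbf y}+\zeta$. Let $q'_s$ be the Gram–Schmidt vectors of these measurements. By Fact A.2, it suffices to sample from
$$N\big(\langle q'_s,f_{\mathbf x}\rangle+\langle q'_s,f_{\mathbf y}\rangle,\ D^{-2k-2}\big)$$
whenever $q'_s\ne0$. Each party announces its inner product to precision $D^{-2k-3}$, and they add a public Gaussian. This takes $O(L)$ bits, because the inner products have size $D^{O(1)}$.

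Rounding changes each conditional law by at most $D^{-k-2}$ in total variation. Since $T\le D^k$, the total change is at most $0.01$. We obtain a protocol with $O(TL)$ bits whose success probability depends only on $z$. By (9), with probability at least $0.95$ the string $z$ is clean and the protocol's guess passes $t$.

**Step 4: lifting.** Let $\mathcal Z$ be the set of clean $z$ on which the protocol succeeds with probability at least $2/3$. Then $\mathcal Z$ has probability at least $0.85$. Define a search problem that asks for a guess passing $t$ if $z\in\mathcal Z$, and accepts every guess otherwise. This is well defined because a clean $z$ determines the list and its pads.

The protocol solves the lifted problem with error at most $1/3$. Since $b=\Theta(L)$, Theorem A.1 gives a decision tree of depth $O(T+1)$ whose guess passes $t$ with probability at least $0.6\cdot0.85>1/2$. By (6), $T\le\eta M=o(M)$, so the depth is at most $M/4$. This contradicts Lemma C.1(b). $\square$

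### C.4 Proof of Theorem 3.1

On $\mathcal G$, the only $(r,\epsilon)$-local maximum is the global maximum. Evaluations are linear measurements, so Theorem 3.2 gives the lower bound.

A trust region of radius $j$ has at most $\sum_{i\le j}D^i\le2D^j$ points. Each move of the climbing branch of Algorithm 1 gains more than $\epsilon$. That branch therefore scans at most $\Delta/\epsilon+1\le2\Delta/\epsilon$ regions, and it stops at an $(r,\epsilon)$-local maximum.

The monomials of order at most $k$ correspond to the points of $\mathrm{TR}_k(0)$. When ordered by support size, their evaluation matrix on these points is triangular with unit diagonal. The interpolating branch therefore recovers $f$ from at most $2D^k$ evaluations. $\square$

### C.5 Proof of Corollary 3.3

Apply Theorem 3.2 with $r=1$ and $\Delta/\epsilon=D^k$. This proves part 1, and App. C.4 gives the upper bound.

For part 2, identify each clause with its indicator. Then
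$$-h_1\cdots h_j=(\neg h_1\vee\dots\vee\neg h_j)-1,\qquad h_1\cdots h_j=\sum_{i=1}^j(\neg h_1\vee\dots\vee\neg h_{i-1}\vee h_i)-(j-1).$$
So each $f\in\mathcal G$ differs by a constant from a positively weighted sum of clauses of width at most $k$. These constants are uniformly bounded. Adding the clauses $h_1$ and $\neg h_1$ with a suitable common weight makes the constant the same for all $f\in\mathcal G$, so it reveals nothing.

For part 3, take the multilinear extension of $f\in\mathcal G$. Consider a local maximum and the smallest face of the cube that contains it. On this face the extension is harmonic and has a relatively interior local maximum, so it is constant. The values of $f$ are distinct, so the face is a vertex. The extension is affine along edges, so this vertex is an exact local maximum of $f$ and hence equals $h^*$. Rounding any point at distance less than $1/2$ recovers $h^*$, and Theorem 3.2 applies. $\square$

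### C.6 Proof of Theorem 3.4

Use the construction with $n=2$ and $r=1$, with the following changes. Give the stamps $k$ digits and take $\ell=M/4$. Set all pads to zero, omit $\xi$ and $\zeta$, and replace $\sum_{t,j}\Gamma_{t,u,j}X_tY_{u,j}$ by $2Y_{u,0}$.

The objective still has order $k$, and its coefficients are integers of size $d^{O(1)}$. Lemma C.2 holds with the same proof. So does Lemma C.1, whose proof uses only $\ell\le M/4$. Give Alice $f_{\rm pub}+f_{\mathbf x}$ and Bob $f_{\mathbf y}$, which they can form from a lifted input as in Step 3 of App. C.3.

A $B$-bit protocol for a local maximum now finds $a_\ell$ whenever $z$ is clean. By Theorem A.1 and Lemma C.1(a), a decision tree of depth $q=O(B/L+1)$ finds $a_\ell$ with probability at least $0.59$.

Suppose that $q\le\ell/100$. The records occupy disjoint cells, so for some $t<\ell$ the tree touches a cell of $a_t$ with probability at most $q/(\ell-1)\le0.02$. Replace $\kappa_t=0$ by a uniform pad. This changes only the law of the cells of $a_t$, so the tree still finds $a_\ell$ with probability at least $0.57$. That contradicts Lemma C.1(b). Hence $B=\Omega(ML)=\tilde\Omega(d^k)$.

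Finally, run a streaming algorithm on Alice's terms followed by Bob's. With $p$ passes and $s$ bits of memory, it gives a protocol with at most $2ps+d$ bits. Since $k\ge2$, this yields $ps=\tilde\Omega(d^k)$. $\square$
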